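\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\modd}{\mu_{\mathrm{odd}}}
\newcommand{\Ep}{\mathcal{E}^{+}}
\newcommand{\PMH}{P^{(\mathrm{MH})}}
\newcommand{\PB}{P^{(\mathrm{B})}}

\title{CLTs and asymptotic variance of Markov chains\\ with frozen sampling times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-sampled Markov chain observes a chain with kernel $P$ at random times whose gaps are i.i.d.\ with law $\mu$. {\L}atuszy\'nski and Roberts proved a CLT and a variance formula on average over these times. We determine what remains true for almost every fixed sequence of times. We assume that the chain is stationary, reversible and ergodic in $L^2$, that the centred function $f$ satisfies the Kipnis--Varadhan condition, and that $\mu$ gives mass $p\in(0,1)$ to the odd integers. The variance formula can fail, even for a random walk Metropolis chain and a bounded $f$. If $\mu$ has a finite mean, the upper limit of the normalised variance exceeds the averaged value by exactly
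\[
2\,\frac{1-p}{p}\;\limsup_{n\to\infty}\,\|P^nf\|^2\log\log n .
\]
The CLT survives for all such $f$ if and only if the maximum cut of $P$ is less than one. This covers every reversible, $\varphi$-irreducible and aperiodic chain, whatever its rate of convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_t)_{t\ge0}$ be a stationary Markov chain on $\mathcal X$ whose kernel $P$ is reversible with respect to a probability measure $\pi$. Write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $L_0^2(\pi)$ for the subspace of functions with mean zero. We call $P$ \emph{ergodic} if $\|P^ng\|\to0$ for all $g\in L^2_0(\pi)$, that is, if neither $1$ nor $-1$ is an eigenvalue of $P$ on $L^2_0(\pi)$. All $\varphi$-irreducible aperiodic chains have this property. A function $f\in L^2_0(\pi)$ then has a spectral measure $E_f$ on $(-1,1)$, and it satisfies the Kipnis--Varadhan condition \cite{KV} if
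\begin{equation}\label{eq:KV}
\sigma^2_{f,P}:=\int\frac{1+x}{1-x}\,E_f(dx)<\infty .
\end{equation}

Take i.i.d.\ nonnegative integers $K_1,K_2,\dots$, independent of the chain, with law $\mu$ and generating function $G$. Put
\[
T_0=0,\qquad T_j=K_1+\dots+K_j,\qquad Y_j=X_{T_j},\qquad S_n(f)=\sum_{j=0}^{n-1}f(Y_j).
\]
Then $(Y_j)$ is the time-sampled chain, with kernel $P_\mu=G(P)$. Our starting point is the following result, in which $\modd=\mu(\{1,3,5,\dots\})$.

\begin{theorem}[\cite{LR}]\label{thm:LR}
Let $P$ be reversible and ergodic, let $f\in L_0^2(\pi)$ satisfy \eqref{eq:KV}, and let $\modd>0$. Then
\begin{equation}\label{eq:KVmu}
\sigma^2_{f,P_\mu}=\int\frac{1+G(x)}{1-G(x)}\,E_f(dx)<\infty .
\end{equation}
Moreover $n^{-1}\EE S_n(f)^2\to\sigma^2_{f,P_\mu}$ and $S_n(f)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2_{f,P_\mu})$.
\end{theorem}

Both limits in Theorem~\ref{thm:LR} average over the \emph{schedule} $T=(T_j)$. The user of an algorithm knows the schedule, however, and may draw it only once, for instance when many replicas of the chain are run in lockstep. Let $\PP_T$ and $\EE_T$ denote probability and expectation with the schedule held fixed. The normalised variance between such replicas is
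\[
V_n=V_n(f):=n^{-1}\,\EE_T S_n(f)^2 .
\]
We say that the \emph{frozen CLT} holds for $f$ if, for almost every $T$,
\[
S_n(f)/\sqrt n\;\Rightarrow\;\mathcal N(0,\sigma^2_{f,P_\mu})\qquad\text{under }\PP_T .
\]
This note asks whether Theorem~\ref{thm:LR} can be improved to the frozen CLT and to the almost sure convergence of $V_n$.

Results of this kind are known for stationary sequences sampled by a transient random walk. Guillotin-Plantard and Schneider \cite{GS} treat martingale differences. Guillotin-Plantard and Prieur \cite{GP}, in the work closest to ours, assume a weak dependence condition which holds when their coefficients $\theta_2(n)$ are $O(n^{-a})$ with $a>3/2$. These papers do not need reversibility, but their CLT assumptions make the covariances absolutely summable. Under \eqref{eq:KV} the covariances may alternate in sign and decay arbitrarily slowly. Without freezing the picture is complete, since Brown, Rosenthal and Zhou \cite{BRZ} recently showed that \eqref{eq:KV} is also necessary for the CLT when $f\in L^2_0(\pi)$ and $P$ is reversible, $\varphi$-irreducible and aperiodic.

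When $0<\modd<1$, the two halves of Theorem~\ref{thm:LR} behave differently. In Section~\ref{sec:var} we compute the almost sure set of limit points of $V_n$. For $\mu$ with a finite mean, $V_n$ converges if and only if $\|P^nf\|^2=o(1/\log\log n)$. The obstruction is the law of the iterated logarithm for the parities of the sampling times. An obstruction of the same type was found in \cite{GHS} for a recurrent walk in an i.i.d.\ scenery, where it is the scenery that is frozen. In Section~\ref{sec:clt} we show that the frozen CLT holds for all $f$ satisfying \eqref{eq:KV} if and only if the maximum cut of $P$ is less than one. In particular it holds for all $\varphi$-irreducible aperiodic $P$, even when $V_n$ is unbounded. Section~\ref{sec:alg} applies this to the lazy Metropolis and Barker's algorithms, and Section~\ref{sec:ex} works out two examples.

\section{Asymptotic variance along a frozen schedule}\label{sec:var}

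In this section and the next, $P$ is reversible and ergodic and $p:=\modd>0$. We ask only that $f$ satisfy \eqref{eq:KVmu}, which follows from \eqref{eq:KV} because $1-G(x)\ge p\min\{1,1-x\}$. Set
\[
\sigma^2=\sigma^2_{f,P_\mu},\qquad \kappa=\frac{1-p}{p},\qquad
\Lambda=\limsup_{n\to\infty}\;\EE\|P^{T_n}f\|^2\,\log\log n\;\in[0,\infty].
\]

\begin{theorem}\label{thm:var}
Let $P$ be reversible and ergodic, let $p>0$, and let $f\in L^2_0(\pi)$ satisfy \eqref{eq:KVmu}.
\begin{itemize}
\item[(i)] $V_n\to\sigma^2$ in probability, and $V_n=o(\log\log n)$ almost surely.
\item[(ii)] If $p<1$, then almost surely the set of limit points of $(V_n)$ in $[0,\infty]$ is
\[
[\,\sigma^2,\ \sigma^2+2\kappa\Lambda\,].
\]
\item[(iii)] If $p=1$ or $\Lambda=0$, then $V_n\to\sigma^2$ almost surely and the frozen CLT holds for $f$.
\end{itemize}
\end{theorem}

\begin{remark}
No moment of $\mu$ is assumed. If $\EE K_1^\alpha<\infty$ for some $\alpha>0$, then Lemma~\ref{lem:Lambda} below gives expressions for $\Lambda$ that do not involve $\mu$:
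\begin{equation}\label{eq:Lsimple}
\Lambda=\limsup_{n\to\infty}\|P^nf\|^2\log\log n
=\limsup_{t\to\infty}E_f\big((-1,-1+1/t]\big)\log\log t .
\end{equation}
\end{remark}

The proof separates the part of the spectrum close to $-1$ from the rest. The rest is approximated by a martingale, and the part close to $-1$ is governed by the parities of the $T_j$. We attach to $x\in(-1,1)$ a time scale $L(x)$ and define a tail function $h$ by
\[
L(x)=\frac1{1-G(x^2)},\qquad h(t)=E_f\big(\{x<0:L(x)>t\}\big).
\]
The sets $\{L\le t\}$ are compact and increase to $(-1,1)$, so $h(t)\downarrow0$.

\begin{lemma}\label{lem:Lambda}
For every $a>0$ we have $\Lambda=\limsup_n h(n^a)\log\log n$. If $\EE K_1^\alpha<\infty$ for some $\alpha>0$, then \eqref{eq:Lsimple} holds.
\end{lemma}

\begin{proof}
Let $H(t)=E_f(\{L>t\})$. Since $\EE\|P^{T_n}f\|^2=\int(1-1/L)^n\,dE_f$,
\begin{equation}\label{eq:sandwich}
(1-1/n)H(n^2)\;\le\;\EE\|P^{T_n}f\|^2\;\le\;H(\sqrt n)+e^{-\sqrt n}\|f\|^2 .
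\end{equation}
For any nonincreasing $F\ge0$ and any $a,c>0$, we have $\limsup_nF(cn^a)\log\log n=\limsup_tF(t)\log\log t$. Hence $\Lambda=\limsup_tH(t)\log\log t$. For $x\ge0$ we have $L(x)\le1/(1-G(x))$, which is $E_f$-integrable by \eqref{eq:KVmu}. So $H(t)-h(t)=O(1/t)$, and the first claim follows.

For the second claim we may take $\alpha\le1$. Then
\[
p\,(1-x^2)\;\le\;1/L(x)\;\le\;\EE\min\{1,K_1(1-x^2)\}\;\le\;(1-x^2)^\alpha\,\EE K_1^\alpha .
\]
The upper limits for $H$ and $h$ are therefore unchanged if $L$ is replaced by $1/(1-x^2)$. For $h$ this gives the last expression in \eqref{eq:Lsimple}. For $H$ it gives the middle one, by \eqref{eq:sandwich} with $K_j\equiv1$.
\end{proof}

Let $t_n=n^{1/5}$, and let $f_n^-$ be the spectral projection of $f$ on $\{x<0:L(x)>t_n\}$. The next lemma adapts the martingale approximation of \cite{Gordin,KV} to a filtration that contains the whole schedule.

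\begin{lemma}\label{lem:mart}
There are random variables $M_n$ such that, for almost every $T$,
\[
\EE_T\big(S_n(f-f_n^-)-M_n\big)^2=o(n),\qquad n^{-1}\EE_TM_n^2\to\sigma^2,
\]
and $M_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$ under $\PP_T$.
\end{lemma}

\begin{proof}
\emph{Step 1: a Poisson equation along the schedule.} With $0^0=1$, define
\[
B_j(x)=\sum_{l\ge j}x^{T_l-T_j},\qquad\text{so that}\qquad B_{j-1}(x)=1+x^{K_j}B_j(x).
\]
Almost surely $\liminf T_l/l>0$, so these series converge uniformly on compact subsets of $(-1,1)$. By Minkowski's inequality,
\begin{equation}\label{eq:B4}
\big(\EE B_j(x)^4\big)^{1/4}\le\sum_{l\ge0}G(x^2)^{l/4}\le4L(x).
\end{equation}
The $B_j$ are identically distributed and $B_j$ is independent of $K_j$. The recursion therefore gives
\begin{equation}\label{eq:B2}
\EE B_j(x)=\frac1{1-G(x)},\qquad \EE B_j(x)^2=L(x)\,\frac{1+G(x)}{1-G(x)} .
\end{equation}

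Suppose that $g\in L^2_0(\pi)$ and that $E_g$ has compact support in $(-1,1)$. Put $u_j=B_j(P)g=\sum_{l\ge j}P^{T_l-T_j}g$ and
\[
D_j(g)=u_j(Y_j)-(P^{K_j}u_j)(Y_{j-1}),\qquad M_n(g)=\sum_{j=1}^nD_j(g).
\]
Under $\PP_T$, the process $(Y_j)$ is Markov with kernels $P^{K_j}$ and marginals $\pi$. So the $D_j(g)$ are martingale differences for $\mathcal F_j=\sigma(T,Y_0,\dots,Y_j)$. From $u_{j-1}=g+P^{K_j}u_j$ we obtain
\begin{equation}\label{eq:decomp}
S_n(g)=M_n(g)+u_0(Y_0)-u_n(Y_n).
\end{equation}
Furthermore
\begin{equation}\label{eq:d}
\EE_TD_j(g)^2=\|u_j\|^2-\|P^{K_j}u_j\|^2=\int d_j\,dE_g,\qquad d_j(x):=(1-x^{2K_j})B_j(x)^2,
\end{equation}
and $\EE d_j=(1+G)/(1-G)$ by \eqref{eq:B2}.

\emph{Step 2: the martingale.} Let $f^{[t]}$ be the spectral projection of $f$ on $\{L\le t\}$. By \eqref{eq:d} and \eqref{eq:KVmu}, $D_j(f^{[t]})$ converges in $L^2(\PP)$, as $t\to\infty$, to a martingale difference $D_j$. It satisfies
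\[
\EE D_j^2=\sigma^2,\qquad \EE_TD_j^2=\int d_j\,dE_f,\qquad \EE_T\big(D_j-D_j(f^{[t]})\big)^2=\int_{L>t}d_j\,dE_f .
\]
Set $M_n=D_1+\dots+D_n$.

The pairs $Z_j=(Y_j,K_{j+1})$ form a stationary Markov chain. If $\phi$ is bounded and harmonic for it, and $\bar\phi=\sum_k\mu(k)\phi(\cdot,k)$, then $\phi(y,k)=P^k\bar\phi(y)$ and so $G(P)\bar\phi=\bar\phi$. Since $G<1$ on $(-1,1)$, both $\bar\phi$ and $\phi$ are constant. Hence the shift on $(Z_j)$ is ergodic.

As $D_j$ is a fixed function of $(Z_{j-1},Z_j,\dots)$, the ergodic theorem and Fubini's theorem show that for almost every $T$,
\[
\frac1n\sum_{j\le n}\EE_TD_j^2\to\sigma^2,\qquad\text{and}\qquad \frac1n\sum_{j\le n}D_j^2\to\sigma^2\quad\PP_T\text{-a.s.}
\]
The first limit says that $n^{-1}\EE_TM_n^2\to\sigma^2$, and it bounds $\EE_T\max_{j\le n}D_j^2/n$. The second implies $\max_{j\le n}D_j^2/n\to0$. These are the hypotheses of the martingale CLT \cite[Theorem 3.2]{HH}, which gives the limit law of $M_n/\sqrt n$ under $\PP_T$.

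\emph{Step 3: the error.} Let $\xi_j(x)$ be either $d_j(x)$ or $B_j(x)\ind_{\{x\ge0\}}$. In both cases $\xi_j\ge0$ and $\EE\int\xi_j\,dE_f<\infty$. Therefore
\begin{equation}\label{eq:tail}
\frac1n\sum_{j\le n}\int_{L>t_n}\xi_j\,dE_f\to0\qquad\text{a.s.}
\end{equation}
To see this, replace $t_n$ by a fixed integer $t$, apply the ergodic theorem, and let $t\to\infty$.

Write $f-f_n^-=f^{[t_n]}+f_n^+$, where $f_n^+$ is the projection of $f$ on $\{x\ge0:L(x)>t_n\}$. By \eqref{eq:tail}, almost surely $\EE_T(M_n-M_n(f^{[t_n]}))^2=o(n)$ and
\[
\EE_TS_n(f_n^+)^2\le2\sum_{j<n}\int_{x\ge0,\,L>t_n}B_j\,dE_f=o(n).
\]
It remains to bound the last two terms of \eqref{eq:decomp} for $g=f^{[t_n]}$. Their second moments under $\PP_T$ are $\beta_{n,0}$ and $\beta_{n,n}$, where $\beta_{n,j}=\int_{L\le t_n}B_j^2\,dE_f$. By \eqref{eq:B4},
\[
\EE(\beta_{n,j}/n)^2\le256\,\|f\|^4\,n^{-6/5}.
\]
This is summable, so $\beta_{n,0}+\beta_{n,n}=o(n)$ almost surely.
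\end{proof}

We turn to the parities. Let
\[
\eta_j=(-1)^{T_j},\qquad W_n=\sum_{j=0}^{n-1}\eta_j,\qquad W_N^*=\max_{1\le n\le N}\frac{W_n^2}{n},
\]
and let $J_n$ be the square variation of $W$ on $[0,n]$, that is, the maximum of $\sum_i(W_{n_i}-W_{n_{i-1}})^2$ over all $0=n_0<n_1<\dots<n_m=n$.

We use two known facts about the partial sums $U_m$ of i.i.d.\ centred variables with variance $s^2>0$ and finite third absolute moment. Lewko and Lewko \cite[Theorem 1]{LL} proved that the square variation of $U$ on $[0,m]$ is almost surely asymptotic to $2s^2m\log\log m$. The theorem of Darling and Erd\H{o}s \cite{DE} implies that $(2s^2\log\log m)^{-1/2}\max_{k\le m}U_k/\sqrt k\to1$ in probability.

\begin{lemma}\label{lem:parity}
If $0<p<1$, then almost surely
\[
\limsup_{n\to\infty}\frac{W_n^2}{n\log\log n}=\limsup_{n\to\infty}\frac{J_n}{n\log\log n}=2\kappa .
\]
Moreover $W_N^*/\log\log N\to2\kappa$ in probability.
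\end{lemma}

\begin{proof}
The runs of $(\eta_j)$ have i.i.d.\ lengths $A_1,A_2,\dots$, geometric on $\{1,2,\dots\}$ with parameter $p$. Put $\ell_i=A_{2i-1}+A_{2i}$ and $\tau_m=\ell_1+\dots+\ell_m$. Then $U_m:=W_{\tau_m}$ has i.i.d.\ centred increments $A_{2i-1}-A_{2i}$ of variance $s^2=2(1-p)/p^2$. Also $\tau_m/m\to2/p$ almost surely, and $s^2p/2=\kappa$. By the law of the iterated logarithm for $U$, the first upper limit is at least $2\kappa$.

Let $\nu(n)=\max\{m:\tau_m\le n\}\sim pn/2$, and write $W_j=U_{\nu(j)}+e_j$, so that $|e_j|\le\ell_{\nu(j)+1}$. By \cite{LL}, the square variation of $j\mapsto U_{\nu(j)}$ on $[0,n]$ is at most $(2\kappa+o(1))n\log\log n$. The square variation of $e$ is at most
\[
4\sum_{j\le n}e_j^2\le4\sum_{i\le\nu(n)+1}\ell_i^3=O(n).
\]
The square root of the square variation is a seminorm, so the second upper limit is at most $2\kappa$. Since $W_n^2\le J_n$, both equal $2\kappa$. This also gives the upper bound on $W_N^*$.

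For the lower bound, let $k_N$ maximise $U_k/\sqrt k$ over $1\le k\le pN/4$. By \cite{DE}, $U_{k_N}^2/(k_N\log\log N)\to2s^2$ in probability. In particular $k_N\to\infty$ and $\tau_{k_N}/k_N\to2/p$ in probability. Thus $\tau_{k_N}\le N$ with probability tending to one, and on this event $W_N^*\ge U_{k_N}^2/\tau_{k_N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
For $g\in L_0^2(\pi)$ we have
\[
n^{-1}\EE_TS_n(g)^2=\int v_n\,dE_g,\qquad v_n(x):=\frac1n\sum_{0\le i,j<n}x^{|T_i-T_j|}.
\]
The spectral measures of $f_n^-$ and $f-f_n^-$ add up to $E_f$. So Lemma~\ref{lem:mart} gives, almost surely,
\begin{equation}\label{eq:VR}
V_n=\sigma^2+R_n+o(1),\qquad R_n:=\frac1n\EE_TS_n(f_n^-)^2=\int_{x<0,\,L>t_n}v_n\,dE_f\ \ge0 .
\end{equation}

\emph{The lower limit.} For $x<0$ we have $-1\le G(x)\le1-p$, and so
\[
\EE v_n(x)=1+2\sum_{k=1}^{n-1}(1-k/n)G(x)^k\le2/p .
\]
Hence $\EE R_n\le2h(t_n)/p\to0$. It follows that $V_n\to\sigma^2$ in probability and that $\liminf V_n=\sigma^2$ almost surely.

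\emph{The upper bound.} Fix $T$ and $x<0$. Break $\{0,\dots,n-1\}$ into random blocks by cutting between $j-1$ and $j$ with probability $1-|x|^{K_j}$, independently over $j$. Two indices $i,j$ lie in the same block with probability $|x|^{|T_i-T_j|}$, and
\begin{equation}\label{eq:sign}
x^{|T_i-T_j|}=\eta_i\eta_j\,|x|^{|T_i-T_j|}.
\end{equation}
So $nv_n(x)$ is the average, over the cuts, of $\sum_{\text{blocks }C}(\sum_{j\in C}\eta_j)^2$. Consequently
\begin{equation}\label{eq:upper}
0\le v_n(x)\le J_n/n\quad(x<0),\qquad\text{and}\qquad R_n\le h(t_n)\,J_n/n .
\end{equation}
If $p=1$, then $J_n\le n$ and $R_n\to0$. If $p<1$, Lemmas~\ref{lem:Lambda} and~\ref{lem:parity} give $R_n=o(\log\log n)$ and $\limsup R_n\le2\kappa\Lambda$ almost surely. This completes (i). In case (iii) we have $R_n\to0$ almost surely, so $\EE_T(S_n(f)-M_n)^2=o(n)$ and Lemma~\ref{lem:mart} yields both assertions.

\emph{The lower bound.} Let $p<1$. By \eqref{eq:sign}, $|v_n(x)-W_n^2/n|\le N(1-|x|^{T_N})$ whenever $x<0$ and $n\le N$. Restricting the integral in \eqref{eq:VR} to $\{L>N^4\}$, we get
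\begin{equation}\label{eq:lower}
R_n\ge h(N^4)\,\frac{W_n^2}{n}-\Delta_N\quad(n\le N),\qquad
\Delta_N:=N\int_{x<0,\,L>N^4}(1-|x|^{T_N})\,E_f(dx).
\end{equation}
Now $\EE(1-|x|^{T_N})\le1-G(x^2)^N\le N/L(x)$. So $\EE\Delta_N\le\|f\|^2N^{-2}$, and $\Delta_N\to0$ almost surely.

By Lemma~\ref{lem:Lambda} there is a deterministic sequence $N_k\to\infty$ with $h(N_k^4)\log\log N_k\to\Lambda$. By Lemma~\ref{lem:parity}, after passing to a subsequence, $W^*_{N_k}/\log\log N_k\to2\kappa$ almost surely. Let $n_k\le N_k$ attain the maximum in $W^*_{N_k}$. Then $n_k\ge W^*_{N_k}\to\infty$, and \eqref{eq:lower} gives $\liminf_kR_{n_k}\ge2\kappa\Lambda$. Thus $\limsup V_n=\sigma^2+2\kappa\Lambda$ almost surely.

Finally, $|\sqrt{(n+1)V_{n+1}}-\sqrt{nV_n}|\le\|f\|$ and $V_n\le n\|f\|^2$, so $\sqrt{V_{n+1}}-\sqrt{V_n}\to0$. The limit points of $V_n$ therefore form an interval, which proves (ii).
\end{proof}

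The next corollary identifies the kernels for which the variance formula holds almost surely for every $f$. It also shows that the rate in Theorem~\ref{thm:var}(i) cannot be improved for any other kernel.

\begin{corollary}\label{cor:spec}
Let $P$ be reversible and ergodic, and let $0<p<1$.
\begin{itemize}
\item[(i)] If $-1$ is not in the spectrum of $P$, then $\Lambda=0$ for every $f\in L_0^2(\pi)$ satisfying \eqref{eq:KVmu}.
\item[(ii)] If $-1$ is in the spectrum of $P$, then for every positive sequence $a_n\to0$ there is $f\in L_0^2(\pi)$ satisfying \eqref{eq:KV} with $\limsup_nV_n/(a_n\log\log n)=\infty$ almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $h(t)=0$ for large $t$. In case (ii), choose $N_1<N_2<\dots$ so that $a_n\le4^{-k}$ for $n\ge N_k$. Since $-1$ is not an eigenvalue, it is an accumulation point of the spectrum. So there are unit vectors $g_k$ whose spectral measures are carried by pairwise disjoint sets, the $k$th of them contained in $\{x<0:L(x)>N_{k+1}^4\}$. The function $f=\sum_k2^{-k/2}g_k$ satisfies \eqref{eq:KV}, because $E_f$ is carried by $(-1,0)$. For $N_k\le n<N_{k+1}$ we have $h(n^4)\ge2^{-k}\ge\sqrt{a_n}$. Now apply \eqref{eq:VR}, \eqref{eq:lower} with $N=n$, and Lemma~\ref{lem:parity}.
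\end{proof}

\begin{remark}
The order of the gaps matters. Corollary~\ref{cor:spec}(ii) applies to gaps drawn uniformly from $\{1,2\}$. For the periodic gaps $1,2,1,2,\dots$ we have $|W_n|\le1$ and $J_n\le2n$. The first part of \eqref{eq:upper} holds for any schedule, and here $v_n(x)\le(1+x)/(1-x)$ for $x\ge0$. So along this schedule $V_n\le\sigma^2_{f,P}+2\|f\|^2$ for all $n$.
\end{remark}

\section{The CLT along a frozen schedule}\label{sec:clt}

An unbounded variance does not rule out a CLT, since the excess may come from events of small probability. What decides the matter is the \emph{maximum cut}
\[
\cut(P):=\sup_{A}\ \PP\big(\ind_A(X_0)\ne\ind_A(X_1)\big),
\]
where the supremum is over measurable sets $A\subseteq\mathcal X$.

\begin{theorem}\label{thm:clt}
Let $P$ be reversible and ergodic.
\begin{itemize}
\item[(i)] If $\cut(P)<1$ and $p>0$, then the frozen CLT holds for every $f\in L^2_0(\pi)$ satisfying \eqref{eq:KVmu}.
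\item[(ii)] If $\cut(P)=1$ and $0<p<1$, then there is a bounded function $g$ such that $f=(\Id-P)g$ has the following property. For almost every $T$ there are $n_k\to\infty$ with
\[
|S_{n_k}(f)|/\sqrt{n_k}\to\infty\qquad\text{in }\PP_T\text{-probability}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The function in (ii) is bounded and satisfies \eqref{eq:KV}. Hence, for $0<p<1$, the frozen CLT holds for all $f$ satisfying \eqref{eq:KV} if and only if $\cut(P)<1$.
\end{remark}

For $g\in L^2(\pi)$, and for $\phi:\mathcal X\to\{-1,0,1\}$, put
\[
\Ep(g)=\langle g,(\Id+P)g\rangle=\tfrac12\,\EE\big(g(X_0)+g(X_1)\big)^2,\qquad
\delta(\phi)=\PP\big(\phi(X_1)\ne-\phi(X_0)\big).
\]
Thus $\cut(P)=1$ means that there are functions $\phi$ with values $\pm1$ and with $\delta(\phi)$ arbitrarily small. The proof of the next lemma combines two known devices: the threshold rounding of Trevisan \cite{Trev}, and the fact that asymptotically invariant sets of an ergodic system become independent of any fixed set (see \cite{JS}).

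\begin{lemma}\label{lem:cut}
Let $P$ be reversible and ergodic with $\cut(P)<1$. If $g_k\in L^2(\pi)$ and $\Ep(g_k)\to0$, then $g_k\to0$ in $\pi$-probability.
\end{lemma}

\begin{proof}
Suppose not. After passing to a subsequence, $\pi(|g_k|>\epsilon)\ge c$ for some $\epsilon,c>0$. Let $\chi_s(a)=\mathrm{sign}(a)\,\ind_{\{|a|>s\}}$, and note that $\int_0^\infty|\chi_s(a)+\chi_s(b)|\,ds=|a+b|$. Averaging over $s\in(0,\epsilon)$, we find $s_k\in(0,\epsilon)$ such that $\phi_k=\chi_{s_k}(g_k)$ satisfies
\[
\delta(\phi_k)\le\epsilon^{-1}\EE|g_k(X_0)+g_k(X_1)|\to0 .
\]
The set $C_k=\{\phi_k\ne0\}$ has $\pi(C_k)\ge c$. For any measurable $U$ and any $m$,
\begin{align*}
\pi(C_k\cap U)&\ge\PP(X_0\in C_k,\ X_m\in U)-m\,\delta(\phi_k)\\
&\ge c\,\pi(U)-\|P^m\ind_U-\pi(U)\|-m\,\delta(\phi_k).
\end{align*}
Letting $k\to\infty$ and then $m\to\infty$ gives $\liminf_k\pi(C_k\cap U)\ge c\,\pi(U)$.

Now let $\psi:\mathcal X\to\{-1,0,1\}$ have zero set $U$, and put $\psi'=\psi+\phi_k\ind_U$. Then $\delta(\psi')\le\delta(\psi)+\delta(\phi_k)$, and for all large $k$ the zero set of $\psi'$ has measure at most $(1-c/2)\pi(U)$. Fix $\gamma>0$. Starting from $\psi=0$ and repeating this step finitely many times, with large enough $k$ each time, we reach $\psi$ with $\delta(\psi)<\gamma$ and $\pi(\psi=0)<\gamma$. The set $A=\{\psi=1\}$ shows that $\cut(P)\ge1-2\gamma$. As $\gamma$ is arbitrary, this is a contradiction.
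\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
(i) By Lemma~\ref{lem:mart} it is enough to show that, for almost every $T$, $S_n(f_n^-)/\sqrt n\to0$ in $\PP_T$-probability. Let $g_n$ be the spectral projection of $f$ on $\{x<0:t_n<L(x)\le t_n'\}$, where $t_n'$ is so large that $\|f_n^--g_n\|\le1/n$. Then $\EE_TS_n(f_n^--g_n)^2\le1$, so we may replace $f_n^-$ by $g_n$. By \eqref{eq:decomp},
\[
S_n(g_n)=M_n(g_n)+u_{n,0}(Y_0)-u_{n,n}(Y_n),\qquad u_{n,j}:=B_j(P)g_n .
\]
By \eqref{eq:d} and \eqref{eq:tail}, $\EE_TM_n(g_n)^2=o(n)$ almost surely. For the other two terms we use the bound
\[
\Ep(u_{n,j})\le b_j:=\int_{x<0}(1+x)B_j(x)^2\,E_f(dx).
\]
For $x<0$ we have $1/L(x)\ge p(1-x^2)\ge p(1+x)$, so \eqref{eq:B2} gives $\EE b_j\le\sigma^2/p$. The $b_j$ are identically distributed and integrable, hence $(b_0+b_n)/n\to0$ almost surely. For each such $T$, Lemma~\ref{lem:cut} shows that $u_{n,0}/\sqrt n$ and $u_{n,n}/\sqrt n$ tend to zero in $\pi$-probability. Since $Y_0$ and $Y_n$ have law $\pi$ under $\PP_T$, part (i) follows.

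(ii) Let $\phi$ take the values $\pm1$, and put $\psi=(\Id-P)\phi/2$. Then $|\psi|\le1$ and $\pi(|\psi-\phi|)\le\delta(\phi)$. Also $\PP_T(\phi(Y_j)\ne\eta_j\phi(X_0))\le T_j\,\delta(\phi)$. Therefore
\begin{equation}\label{eq:flip}
\EE_T\big|S_n(\psi)-W_n\phi(X_0)\big|\le N(1+2T_N)\,\delta(\phi)\qquad(n\le N).
\end{equation}

We choose inductively numbers $a_k$, integers $1=N_0<N_1<\dots$, and functions $\phi_k$ with values $\pm1$. Write $\psi_k=(\Id-P)\phi_k/2$ and $F_k=\sum_{i\le k}a_i\psi_i$, with $F_0=0$. At step $k$ set $a_k=2^{-k}/N_{k-1}$. The function $F_{k-1}$ satisfies \eqref{eq:KV}, so Theorem~\ref{thm:var}(i) gives $\max_{n\le N}V_n(F_{k-1})=o(\log\log N)$ almost surely. On the other hand $W_N^*/\log\log N\to2\kappa>0$ in probability. We can therefore choose $N_k>N_{k-1}$, and then a constant $c_k$, so that the following event $\Omega_k$ has probability at least $1-2^{-k}$: we have $T_{N_k}\le c_k$, and some $n_k\le N_k$ satisfies
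\begin{equation}\label{eq:nk}
a_k|W_{n_k}|\ge k\sqrt{n_k}\,\Big(1+\sqrt{V_{n_k}(F_{k-1})}\Big).
\end{equation}
Finally, using $\cut(P)=1$, choose $\phi_k$ with $N_k(1+2c_k)\,\delta(\phi_k)\le1$.

Let $g=\frac12\sum_ka_k\phi_k$. This function is bounded, and $f=(\Id-P)g=\sum_ka_k\psi_k$. Since $|f-F_k|\le1/N_k$, we have $|S_n(f-F_k)|\le1$ for $n\le N_k$. On $\Omega_k$, inequalities \eqref{eq:flip} and \eqref{eq:nk} now give
\[
\EE_T\big|S_{n_k}(f)-a_kW_{n_k}\phi_k(X_0)\big|\le\sqrt{n_kV_{n_k}(F_{k-1})}+2\le\frac2k\,a_k|W_{n_k}| .
\]
As $|\phi_k|=1$ and $a_k|W_{n_k}|\ge k\sqrt{n_k}$, Markov's inequality yields
\[
\PP_T\big(|S_{n_k}(f)|\le k\sqrt{n_k}/2\big)\le4/k .
\]
By the Borel--Cantelli lemma, almost every $T$ lies in $\Omega_k$ for all large $k$. Moreover \eqref{eq:nk} forces $n_k\ge k^2$, so $n_k\to\infty$.
\end{proof}

The chains usually met in MCMC fall under part (i).

\begin{corollary}\label{cor:harris}
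Let $P$ be reversible, $\varphi$-irreducible and aperiodic on a countably generated state space, and let $p>0$. Then the frozen CLT holds for every $f\in L^2_0(\pi)$ satisfying \eqref{eq:KVmu}.
\end{corollary}

\begin{proof}
We have $\|P^m(y,\cdot)-\pi\|_{TV}\to0$ for $\pi$-almost every $y$ \cite[Theorem 4]{RR}. Choose an odd $m$ with $\int\|P^m(y,\cdot)-\pi\|_{TV}\,\pi(dy)\le1/4$. For any $\phi$ with values $\pm1$,
\[
-\tfrac12\le(\pi\phi)^2-\tfrac12\le\EE\,\phi(X_0)\phi(X_m)\le-1+2m\,\delta(\phi).
\]
Hence $\cut(P)\le1-1/(4m)$.
\end{proof}

Without $\varphi$-irreducibility, part (ii) can occur already in dimension one.

\begin{example}
Let $\mathcal X=\mathbb R/\mathbb Z$ with $\pi$ uniform. Fix an irrational $\theta$, and let $P$ move from $y$ to $y\pm\theta$ with equal probabilities. The nonconstant characters are eigenfunctions with eigenvalues $\cos(2\pi k\theta)\in(-1,1)$, so $P$ is reversible and ergodic. Take $A=\{y:\cos(2\pi ky)>0\}$ with $k\theta$ close to $1/2$ modulo one. This shows that $\cut(P)=1$. So whenever $0<p<1$, there is a bounded $f$ to which Theorem~\ref{thm:LR} applies, although for almost every schedule $S_n(f)/\sqrt n$ is not tight under $\PP_T$.
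\end{example}

\section{Lazy Metropolis and Barker's algorithms}\label{sec:alg}

Two alternatives to the Metropolis--Hastings kernel $\PMH$ are compared in \cite{LR}. The first is its lazy version, which is time sampling with $\mu(0)=\varepsilon$ and $\mu(1)=1-\varepsilon$. Here freezing the schedule means fixing in advance the iterations at which the algorithm idles. The second is Barker's kernel $\PB$ \cite{Barker}. Let $q$ be the proposal density, and write $a=\pi(y)q(y,z)$ and $b=\pi(z)q(z,y)$. A move from $y$ to $z$ is accepted with probability $\min\{1,b/a\}$ by $\PMH$, and with probability $b/(a+b)$ by $\PB$.

\begin{theorem}\label{thm:alg}
Suppose that $\PMH$ is ergodic and that $f\in L^2_0(\pi)$ satisfies \eqref{eq:KV} for $\PMH$.
\begin{itemize}
\item[(i)] For $P=\PMH$ and the lazy schedule with $\varepsilon\in(0,1)$, almost surely
\begin{equation}\label{eq:lazy}
\limsup_{n\to\infty}V_n=\frac{1}{1-\varepsilon}\,\sigma^2_{f,P}
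+\frac{\varepsilon}{1-\varepsilon}\Big(\|f\|^2+2\limsup_{n\to\infty}\|P^nf\|^2\log\log n\Big).
\end{equation}
\item[(ii)] If the stationary acceptance rate of $P=\PMH$ is less than one, then the frozen CLT holds for $f$ and every $\mu$ with $\modd>0$.
\item[(iii)] For $P=\PB$ and every $\mu$ with $\modd>0$, the frozen CLT holds for $f$, and $V_n\to\sigma^2_{f,P_\mu}$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
In (i) we have $\kappa=\varepsilon/(1-\varepsilon)$, and $\sigma^2=(\sigma^2_{f,P}+\varepsilon\|f\|^2)/(1-\varepsilon)$ by \cite[Corollary 1]{LR}. So \eqref{eq:lazy} follows from Theorem~\ref{thm:var}(ii) and \eqref{eq:Lsimple}. Part (ii) follows from Theorem~\ref{thm:clt}(i), because $\cut(P)$ is at most the acceptance rate.

For (iii), Barker's acceptance probability is at least half that of Metropolis--Hastings, as observed in \cite{LR}. Hence $\Id-\PB\ge\frac12(\Id-\PMH)$ as quadratic forms. So $1$ is not an eigenvalue of $\PB$ on $L_0^2(\pi)$, and \eqref{eq:KV} holds for $\PB$ by the variational formula
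\begin{equation}\label{eq:variational}
\int\frac{E_f(dx)}{1-x}=\sup_{g\in L^2(\pi)}\big\{2\langle f,g\rangle-\langle g,(\Id-P)g\rangle\big\}.
\end{equation}
It is also well known that $\PB$ is a positive operator. Indeed, by the Cauchy--Schwarz inequality,
\[
\langle g,(\Id-\PB)g\rangle=\frac12\iint\frac{ab}{a+b}\big(g(y)-g(z)\big)^2\le\frac12\iint\big(a\,g(y)^2+b\,g(z)^2\big)=\|g\|^2 .
\]
Thus $\PB$ is ergodic, and Corollary~\ref{cor:spec}(i) and Theorem~\ref{thm:var}(iii) apply.
\end{proof}

The last term of \eqref{eq:lazy} is absent from the averaged formula in \cite{LR}. Section~\ref{sec:rwm} shows that it can be positive and finite, and that it can be infinite.

\section{Examples}\label{sec:ex}

Effects of order $\log\log n$ are too slow to be seen in a simulation, so we compute $\Lambda$ exactly in two models. In the first the excess variance appears in the limit laws, and in the second it does not. Throughout, $\mu$ has a finite mean and $0<p<1$.

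\subsection{Infinitely many contracting normals}

Let $P$ act on $\mathbb R^{\mathbb N}$ by updating the coordinates independently, the $k$th by the kernel $N(\theta_ky_k,1-\theta_k^2)$. Let $\pi$ be the product of standard normal laws. Fix $c>0$ and take
\[
\theta_k=-1+\exp(-e^k),\qquad f(y)=\sum_{k\ge1}\sqrt{\frac{c}{k(k+1)}}\;y_k .
\]
Finite products of Hermite polynomials form an eigenbasis, and the nonconstant ones have eigenvalues in $(-1,1)$. So $P$ is reversible and ergodic. The measure $E_f$ has an atom of mass $c/(k(k+1))$ at each $\theta_k<0$. Hence \eqref{eq:KV} holds, and $\Lambda=c$ by \eqref{eq:Lsimple}.

Under $\PP_T$ the law of $S_n(f)/\sqrt n$ is exactly $\mathcal N(0,V_n)$. By Theorem~\ref{thm:var}(ii), for almost every schedule its limit laws are precisely
\[
\mathcal N(0,s),\qquad \sigma^2\le s\le\sigma^2+2\kappa c .
\]
Thus the sufficient condition $\|P^nf\|^2=o(1/\log\log n)$ for the frozen CLT, given by Theorem~\ref{thm:var}(iii), cannot be relaxed to $O(1/\log\log n)$.

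\subsection{Random walk Metropolis on the integers}\label{sec:rwm}

Let $\pi(y)=\pi(1-y)=w_y>0$ for $y\ge1$, where $yw_y$ is nonincreasing. Let $P$ be the Metropolis kernel on $\mathbb Z$ that proposes $y\pm1$ with equal probabilities. It is irreducible and aperiodic. Take $f(y)=(-1)^y$, which is centred by symmetry. Put $\mathcal X_m=\{1-m,\dots,m\}$ and $\rho_m=1-\pi(\mathcal X_m)$. We claim that
\begin{equation}\label{eq:rwm}
\sigma^2_{f,P}\le3,\qquad \Lambda=\limsup_{m\to\infty}\rho_m\log\log m .
\end{equation}

Let $c_y=\frac12\min\{\pi(y),\pi(y+1)\}$ and $\Phi_y=\sum_{z>y}\pi(z)f(z)=-\sum_{z\le y}\pi(z)f(z)$. One of these two series alternates with terms of decreasing size, so $|\Phi_y|\le2c_y$. For finitely supported $g$, summation by parts gives
\[
\langle f,g\rangle^2=\Big(\sum_y\Phi_y\big(g(y+1)-g(y)\big)\Big)^2\le\Big(\sum_y4c_y\Big)\langle g,(\Id-P)g\rangle\le2\,\langle g,(\Id-P)g\rangle .
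\]
Such $g$ are dense, so \eqref{eq:variational} gives $\int(1-x)^{-1}E_f(dx)\le2$. This is the first claim.

For the second, let $r(y)=P(y,\{y\})$. For $y\ge1$ we have $2r(y)=1-w_{y+1}/w_y\ge1/(y+1)$. Hence
\begin{equation}\label{eq:rwmform}
\Ep(g)=\sum_yc_y\big(g(y)+g(y+1)\big)^2+2\sum_y\pi(y)r(y)g(y)^2\ \ge\ \frac{\|g\,\ind_{\mathcal X_m}\|^2}{m+1}.
\end{equation}
Let $\Pi_t$ be the spectral projection on $[-1,-1+1/t]$. Split $f=f'+f''$ with $f'=f\ind_{\mathcal X_m}$, so that $\|f''\|^2=\rho_m$. For $g=\Pi_tf'$, inequality \eqref{eq:rwmform} gives
\[
\|g\|^2=\langle g,f'\rangle\le\|g\,\ind_{\mathcal X_m}\|\le\sqrt{(m+1)/t}\;\|g\| .
\]
Therefore $\|\Pi_{m^2}f\|\le\sqrt{\rho_m}+O(m^{-1/2})$.

In the other direction, the identity in \eqref{eq:rwmform} gives $\Ep(f'')=3w_{m+1}\le2/m$. So $\|f''-\Pi_tf''\|^2\le2t/m$, and
\[
\rho_m=\langle f,f''\rangle\le\|\Pi_tf\|\sqrt{\rho_m}+\sqrt{2t/m}.
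\]
Taking $t=\sqrt m$ yields $\rho_m\le\|\Pi_{\sqrt m}f\|^2+O(m^{-1/4})$. The two bounds and \eqref{eq:Lsimple} prove \eqref{eq:rwm}.

Now fix $\gamma>0$ and take
\[
w_y=\frac{C}{y\,\log(y+2)\,(\log\log(y+2))^{1+\gamma}},
\]
where $C$ is the normalising constant. Then $\rho_m\sim(2C/\gamma)(\log\log m)^{-\gamma}$. The frozen CLT holds for every $\gamma$ by Corollary~\ref{cor:harris}, while Theorem~\ref{thm:var} gives three regimes for the variance.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\gamma>1$ & $\gamma=1$ & $\gamma<1$\\
\hline
limit points of $V_n$ & $\{\sigma^2\}$ & $[\sigma^2,\sigma^2+4\kappa C]$ & $[\sigma^2,\infty]$\\
\hline
\end{tabular}

\smallskip
{\footnotesize Table 1. Almost sure behaviour of the frozen variance for $f(y)=(-1)^y$.}
\end{center}

If $f$ may be chosen freely in $L_0^2(\pi)$, polynomial tails suffice. For $w_y\propto y^{-a}$ with any $a>1$ we have $\Ep(f'')/\|f''\|^2=3w_{m+1}/\rho_m\to0$. So $-1$ is in the spectrum of $P$, and Corollary~\ref{cor:spec}(ii) provides a function that satisfies \eqref{eq:KV} and has almost surely unbounded $V_n$.

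\end{document}
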